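\documentclass[aps,pre,twocolumn,a4paper,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\nH}{n_{\mathrm H}}
\newcommand{\nA}{n_{\mathrm A}}
\newcommand{\mH}{m_{\mathrm H}}
\newcommand{\piA}{\pi_{\mathrm A}}
\newcommand{\rA}{\rho_{\mathrm A}}
\newcommand{\kHA}{k_{\mathrm{HA}}}
\newcommand{\kAH}{k_{\mathrm{AH}}}

\begin{document}

\title{Holding times and the thresholds of AI adoption\\ in an imitation model with skill erosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
People who delegate a task to AI may lose the skill that they would need to take it back. Lambiotte has shown that, in a large well-mixed population with linear imitation and no random exploration, this loss makes adoption bistable between two thresholds, set by whether a lone agent of either behaviour can spread. We give a simpler proof of this result, at any admissible strength of selection, with crowding and with unequal rates of learning and erosion. The rates at which a lone agent recruits and gives up have a constant sum, so that the agent invades exactly when they hold out longer, on average, than they would without selection. The uniqueness of the threshold of return and its increase with the rate of learning then follow by comparing integrands. For the same model, the holding time also provides a Lyapunov function. It shows that, away from the thresholds themselves, the invasion conditions determine the local stability of both absorbing states in the nonlinear rate equations.
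\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A tool that performs a task for us also removes our occasions to practise it. The resulting loss of skill is an old concern in the study of automation~\cite{bainbridge}, and has now been reported among users of artificial intelligence (AI)~\cite{budzyn}. When people choose their tools by watching each other, this loss has a collective effect: those who try to work unaided again perform poorly at first, and so attract few followers.

Several recent models describe such path dependence, for a single learner~\cite{huang} or for a population~\cite{park,frigerio,lambiotte}. Frigerio et al.~\cite{frigerio} coupled imitation to individual skills and derived a criterion for bistability at weak selection. Lambiotte~\cite{lambiotte} obtained the bistable window at finite selection, for linear imitation and vanishing exploration. The window closes from above when AI outperforms experts, and from below at a threshold of return $\theta^*$, under which a lone non-user, or \emph{holdout}, can spread among unskilled AI users. This is the main analytical result of Ref.~\cite{lambiotte}, and we know of no other derivation of it at finite selection.

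That derivation goes through the distribution of the skill of a holdout. Its mean $\bar s$, a quotient of two integrals, gives the number of converts, and $\theta^*$ is a fixed point of $\bar s$. To conclude that the threshold is unique, grows with the rate of learning and exceeds its weak-selection value, one must then know how the quotient varies with each parameter. These variations are explained in words in Ref.~\cite{lambiotte}, and can be proved with a correlation inequality.

Here, we avoid these steps by asking how long a holdout lasts. After recalling the model (Secs.~\ref{sec:model} and~\ref{sec:dynamics}), we first show that the mean number $R$ of converts of a lone agent and their mean holding time $T$ are related by $R=2T-1$, in suitable units (Sec.~\ref{sec:thresholds}). As $T$ is a single integral whose integrand is monotonic in the parameters, both thresholds follow at once. The quotient $\bar s$ enters only afterwards, to check that the threshold is the known one. We keep from Ref.~\cite{lambiotte} the invasion criterion, the survival probability of a holdout and the remark that a holdout gives up exactly once. Mean holding times also govern consensus in voter models with ageing~\cite{peralta,baron}, where the rate of recruitment does not depend on the age of the recruiter; see Eq.~(30) of Ref.~\cite{baron}. In the present model it does depend on it, and our observation is that this dependence cancels.

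Second, we show that the same quantity controls the nonlinear rate equations (Sec.~\ref{sec:stability}). This part is not needed for the result of Ref.~\cite{lambiotte}, where stability is identified with resistance to lone agents, but it justifies that identification. We weight each non-user by their expected number of future converts, i.e.\ by Fisher's reproductive value~\cite{fisher}. Such weights are a standard ingredient of Lyapunov functions for age-structured epidemics~\cite{magal}.

\section{Model}\label{sec:model}

We use the model of Ref.~\cite{lambiotte}, without exploration. Each of $N$ agents has a skill $s\in[0,1]$ and is either a non-user (H) or an AI user (A). A non-user earns $s$. An AI user earns $\piA=b-cx$, where $x$ is the fraction of AI users, $b$ the benefit of AI and $c\ge0$ the strength of crowding. At rate $\lambda_{\rm R}$, each agent $i$ picks a random peer $j$ and takes their behaviour with probability~\cite{traulsen}
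\begin{equation}
P(i\leftarrow j)=\tfrac12+\tfrac\beta2(\pi_j-\pi_i).
\label{eq:imitation}
\end{equation}
The strength of selection $\beta>0$ is restricted only by the requirement that this be a probability,
\begin{equation}
\beta\,|b-cx-s|\le1\qquad\text{for all }x,s\in[0,1].
\label{eq:admissible}
\end{equation}

Skills are learned at rate $\lambda_{\rm H}>0$ and erode at rate $\lambda_{\rm A}>0$. We take $2/\lambda_{\rm R}$ as the unit of time, so that agents revise at rate $2$ and
\begin{equation}
\dot s=\rho\,(1-s)\ \ \text{for H},\qquad \dot s=-\rA\,s\ \ \text{for A},
\end{equation}
with $\rho=2\lambda_{\rm H}/\lambda_{\rm R}$ and $\rA=2\lambda_{\rm A}/\lambda_{\rm R}$. A non-user of skill $s$, surrounded by AI users who earn $\theta$, then adopts AI at rate
\begin{equation}
k_\theta(s)=1+\beta(\theta-s).
\end{equation}
We work in the limit $N\to\infty$. The two absorbing states are the \emph{state of experts}, where everyone is a non-user of skill $1$, and \emph{full adoption}, where everyone is an AI user of skill $0$.

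\section{Population dynamics}\label{sec:dynamics}

The equations of this section are used only in Sec.~\ref{sec:stability} and in the Appendix. The skills of the two groups are described by non-negative measures $\nH$ and $\nA$ on $[0,1]$, of masses $y=1-x$ and $x$. To allow for point masses, we write the rate equations~\cite{frigerio,lambiotte} in weak form: for every smooth function $\phi$,
\begin{align}
\frac{d}{dt}\int\phi\,d\nH&=\int\rho(1-s)\phi'\,d\nH-J(\phi),\nonumber\\
\frac{d}{dt}\int\phi\,d\nA&=-\int\rA s\,\phi'\,d\nA+J(\phi),
\label{eq:rate}
\end{align}
where $J(\phi)=\int\kHA\,\phi\,d\nH-\kAH\int\phi\,d\nA$ and
\begin{equation}
\kHA=x\,k_{\piA},\qquad \kAH=\int(2-k_{\piA})\,d\nH.
\label{eq:rates}
\end{equation}
Note that $0\le\kAH\le2y$ by Eq.~\eqref{eq:admissible}. Taking $\phi=1$ gives
\begin{equation}
\dot x=2\beta xy\,(\piA-\mH),
\label{eq:adoption}
\end{equation}
where $\mH$ is the mean skill of non-users. Taking $\phi=s$ shows that the mean skill $S$ of the population obeys $\dot S=\rho\int(1-s)\,d\nH-\rA\int s\,d\nA$. As $\int s\,d\nA\ge S-y$ and $\int(1-s)\,d\nH\ge1-S-x$, we have
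\begin{equation}
\dot u\le Kz-\kappa u
\label{eq:skill}
\end{equation}
for both $(z,u)=(y,S)$ and $(z,u)=(x,1-S)$, with $K=\rho+\rA$ and $\kappa=\min(\rho,\rA)$. We use $z+u$ as the distance from full adoption in the first case, and from the state of experts in the second.

\section{Thresholds of adoption and return}\label{sec:thresholds}

Suppose that one agent changes behaviour in an absorbing state. Every agent whom they convert starts from the same situation as they did. Following Ref.~\cite{lambiotte}, we say that the lone agent \emph{invades} if the mean number $R$ of agents whom they convert before switching back exceeds $1$, and that the population is \emph{bistable} if $R<1$ in both absorbing states. To state the result, we define, for $\theta>1-1/\beta$,
\begin{equation}
\bar s(\theta)=\frac{\int_0^1s\,(1-s)^{A-1}e^{-\omega s}\,ds}{\int_0^1(1-s)^{A-1}e^{-\omega s}\,ds},
\label{eq:sbar}
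\end{equation}
with $A=[1+\beta(\theta-1)]/\rho>0$ and $\omega=\beta/\rho$.

\begin{theorem}[Lambiotte]\label{thm:main}
For all $\beta,\rho>0$, the equation $\bar s(\theta)=\theta$ has a unique solution $\theta^*$.

(i) In the model of Sec.~\ref{sec:model}, under condition~\eqref{eq:admissible}, a lone AI user invades if and only if $b>1$, and a holdout invades if and only if $b-c<\theta^*$. Whatever the rate of erosion, the population is bistable if and only if
\begin{equation}
c+\theta^*<b<1.
\label{eq:window}
\end{equation}

(ii) The threshold $\theta^*$ increases strictly with $\rho$ and satisfies $\rho/(1+\rho)<\theta^*<1$. It tends to $\rho/(1+\rho)$ as $\beta\to0$ and, for $\beta\le1$, to $0$ as $\rho\to0$.
\end{theorem}

\subsection{The holding time decides invasion}\label{sec:holding}

The probabilities $P(i\leftarrow j)$ and $P(j\leftarrow i)$ add up to $1$. A lone agent observes others at rate $2$ and is observed at rate $2$. If they give up at rate $h(t)$, they therefore recruit at rate $2-h(t)$. Let $Q(t)=\exp(-\int_0^th)$ be the probability that they have not given up by time $t$, and $T=\int_0^\infty Q\,dt$ their mean holding time. As $hQ=-\dot Q$,
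\begin{equation}
R=\int_0^\infty(2-h)\,Q\,dt=2T-1,
\label{eq:key}
\end{equation}
both sides being infinite if $T$ is. Thus $R-1$ has the sign of $T-1$.

For a lone AI user among experts, $h=1-\beta(b-1)$ is constant and $T=1/h$, so that $T-1$ has the sign of $b-1$.

A holdout has skill $s(t)=1-e^{-\rho t}$ and gives up at rate $h=k_\theta(s(t))$, with $\theta=b-c$. At every $t>0$, this rate increases with $\theta$ and decreases with $\rho$. Hence $T$, where finite, decreases strictly with $\theta$ and increases strictly with $\rho$. Since $h=\rho A+\omega\dot s$,
\begin{equation}
T=\int_0^\infty e^{-\rho At-\omega s(t)}\,dt .
\label{eq:T}
\end{equation}
This integral is finite and continuous for $\theta>1-1/\beta$. It diverges at $\theta=1-1/\beta$, the smallest value allowed by Eq.~\eqref{eq:admissible}, and it is less than $1$ at $\theta=1$, where $\rho A=1$. It therefore crosses $1$ exactly once, at a value $\theta^*<1$ that increases strictly with $\rho$, and $T-1$ has the sign of $\theta^*-\theta$. The rate of erosion has played no role. This proves (i), with $\theta^*$ defined by $T=1$.

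\subsection{Location of the threshold of return}\label{sec:location}

It remains to recognise this value and to bound it. The integrand of Eq.~\eqref{eq:T} is $Q=(1-s)^Ae^{-\omega s}$, and $dt=ds/[\rho(1-s)]$, so that $\bar s=T^{-1}\int_0^\infty sQ\,dt$. The identity $\int_0^\infty hQ\,dt=1$ then reads
\begin{equation}
T-1=\beta T\,(\bar s-\theta).
\end{equation}
Thus $\bar s-\theta$ has the sign of $T-1$, and $\theta^*$ is the only fixed point of $\bar s$.

At $\theta=\theta^*$, $Q\,dt$ is a probability distribution, under which $s$ has mean $\theta^*$ and a variance $V$. Integrating $d(sQ)/dt=[\rho(1-s)-sh]\,Q$ over all times gives $0=\rho(1-\theta^*)-\theta^*+\beta V$, i.e.
\begin{equation}
\theta^*=\frac{\rho+\beta V}{1+\rho}.
\label{eq:variance}
\end{equation}
As $s$ lies in $[0,1]$ and is not constant, $0<V\le\theta^*(1-\theta^*)\le\frac14$. This gives the lower bound on $\theta^*$ and its limit as $\beta\to0$. For $\beta\le1$, inserting $\beta V\le\theta^*(1-\theta^*)$ in Eq.~\eqref{eq:variance} gives $(\theta^*)^2\le\rho(1-\theta^*)$, so that $\theta^*<\sqrt\rho$. The proof of Theorem~\ref{thm:main} is complete.

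\section{Do lone agents decide for the population?}\label{sec:stability}

The count of converts ignores encounters between invaders, as well as the skill that former holdouts carry back into the majority. We now show that these effects do not move the thresholds.

\begin{theorem}\label{thm:stability}
Consider the rate equations~\eqref{eq:rate}, with $\beta,\rho,\rA>0$, $c\ge0$ and condition~\eqref{eq:admissible}, and the distances $z+u$ of Sec.~\ref{sec:dynamics}.

(i) The state of experts is locally exponentially stable for $b<1$ and unstable for $b>1$. Full adoption is locally exponentially stable for $b-c>\theta^*$ and unstable for $b-c<\theta^*$.

(ii) If $b<\theta^*$, every solution with $x(0)<1$ tends to the state of experts.

(iii) Along any family of mixed stationary states ($0<x<1$) with fixed $\beta$, $\rho$ and $\rA$, the payoff $\piA=\mH$ tends to $1$ as $x\to0$ and to $\theta^*$ as $x\to1$.
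\end{theorem}

\subsection{Counting non-users by their future converts}

At the payoff $\theta^*$, a holdout who starts with skill $s$ survives until time $t$ with probability
\begin{equation}
q(s,t)=\exp\big[-\rho At-\omega(1-s)(1-e^{-\rho t})\big],
\end{equation}
where $A$ is evaluated at $\theta^*$. By Eq.~\eqref{eq:key}, their mean number of converts is $f(s)=2\int_0^\infty q\,dt-1$. This function is smooth and increasing, and $f(0)=1$. Direct differentiation gives $\partial_tq=\rho(1-s)\partial_sq-k_{\theta^*}q$, and integrating over $t$ yields
\begin{equation}
\rho(1-s)f'-k_{\theta^*}f+2-k_{\theta^*}=0.
\label{eq:backward}
\end{equation}

Let $L=\int f\,d\nH$, so that $y\le L\le f(1)\,y$. We take $\phi=f$ in the first equation of~\eqref{eq:rate}, multiply its transport term by $x+y=1$, and write $\int f\,d\nA=x+\int(f-1)\,d\nA$. This gives
\begin{align}
\dot L&=x\int\big[\rho(1-s)f'-k_{\piA}f+2-k_{\piA}\big]\,d\nH+E,\nonumber\\
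E&=y\int\rho(1-s)f'\,d\nH+\kAH\int(f-1)\,d\nA .
\end{align}
By Eq.~\eqref{eq:backward}, the bracket equals $\beta(\theta^*-\piA)(f+1)$. Moreover, $f'\ge0$, $0\le f-1\le s\max f'$ and $0\le\kAH\le2y$. With $C=(\rho+2)\max f'$, we thus obtain
\begin{equation}
\begin{gathered}
\dot L=\beta x\,(\theta^*-\piA)(L+y)+E,\\
0\le E\le Cy\,(y+S).
\end{gathered}
\label{eq:L}
\end{equation}
This resembles Eq.~\eqref{eq:adoption}, with the unknown mean skill $\mH$ replaced by the constant $\theta^*$. The remainder has a fixed sign, and is of second order near full adoption.

\subsection{Absorbing states}

Near full adoption, we take $(z,u)=(y,S)$ and $\ell=L$. Near the state of experts, we take $(z,u)=(x,1-S)$ and $\ell=x$; as $0\le y(1-\mH)\le1-S$, Eq.~\eqref{eq:adoption} then gives
\begin{equation}
\dot\ell=2\beta z\,\big[b-1+O(z+u)\big].
\label{eq:experts}
\end{equation}
In both cases, $z\le\ell\le f(1)\,z$. By Eqs.~\eqref{eq:L} and~\eqref{eq:experts}, there is a $\delta>0$ such that, for $z+u$ small enough, $\dot\ell\le-\delta z$ in the two cases claimed to be stable, and $\dot\ell\ge\delta z$ in the other two.

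If $\dot\ell\ge\delta z$ and $z(0)>0$, then $\ell$ grows exponentially until the solution leaves this neighbourhood, and the state is unstable. If $\dot\ell\le-\delta z$, let $W=\ell+\delta u/(2K)$, which lies between two positive multiples of $z+u$. Equation~\eqref{eq:skill} gives
\begin{equation}
\dot W\le-\frac\delta2\,z-\frac{\delta\kappa}{2K}\,u\le-\gamma W
\end{equation}
for some $\gamma>0$. A solution that starts close enough therefore stays in the neighbourhood and converges exponentially. This proves (i).

If $b<\theta^*$, Eq.~\eqref{eq:L} gives $\dot L\ge2\beta(\theta^*-b)\,xy$ at all times. Hence $L$ never decreases, and $y\ge y(0)/f(1)>0$. As $L$ is bounded, $\int_0^\infty x\,dt$ is finite, and as $\dot x$ is bounded, $x\to0$. Equation~\eqref{eq:skill} then gives $S\to1$, which proves (ii).

\subsection{Mixed stationary states}\label{sec:mixed}

In a mixed stationary state, $\piA=\mH$ by Eq.~\eqref{eq:adoption}, while Eq.~\eqref{eq:skill} gives $1-S\le Kx/\kappa$ and $S\le Ky/\kappa$. The first bound implies $1-\mH\le Kx/(\kappa y)$, which vanishes as $x\to0$. The second, together with $\dot L=0$ in Eq.~\eqref{eq:L}, implies
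\begin{equation}
0\le\mH-\theta^*\le\frac{C(1+K/\kappa)}{2\beta}\,\frac yx,
\label{eq:endpoint}
\end{equation}
which vanishes as $x\to1$. This proves (iii), without any use of the stationary distribution of skills. For $c=0$ and $\beta\le1$, we show in the Appendix that these states exist and form a single monotonic branch.

\section{Discussion}\label{sec:discussion}

Under pairwise comparison, each encounter of a lone agent is a chance either to recruit or to give up, and selection only shifts the balance between the two. A lone agent thus spreads if and only if they last longer, on average, than a neutral one. Both thresholds are instances of this rule. Equation~\eqref{eq:variance} adds that finite selection raises the threshold of return by exactly $\beta V/(1+\rho)$, where $V$ is the variance of the skill of a marginal holdout.

Equation~\eqref{eq:key} does not require linear imitation. Suppose that a peer who earns $\Delta$ more is copied with probability $g(\Delta)\in(0,1)$, where $g$ is continuous, strictly increasing and satisfies $g(\Delta)+g(-\Delta)=1$, as does the Fermi rule of Ref.~\cite{frigerio}. A holdout then gives up at rate $h=2g(\theta-s(t))$, which, for $t>0$, is below $1$ at $\theta=0$ and above $1$ at $\theta=1$. The comparison of Sec.~\ref{sec:holding} gives the invasion window~\eqref{eq:window} again, with $\theta^*\in(0,1)$ the unique root of $T=1$.

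Our results concern an infinite, well-mixed population without exploration. They do not cover the findings that Ref.~\cite{lambiotte} supports numerically on the instability of the mixed states, the boundary between the basins of attraction and the critical duration of a temporary advantage. As Eq.~\eqref{eq:L} remains valid when $b$ depends on time, it may be a starting point for the last of these questions.

\appendix*

\section{The mixed branch}

Let $c=0$ and $\beta\le1$. We show that, for each $0<x<1$, there is exactly one benefit $b=\mH(x)$ with a stationary state of adoption $x$, and that $\mH(x)$ decreases strictly. This decrease was checked numerically in Ref.~\cite{lambiotte}. The zero-flux construction that we use is that of Refs.~\cite{frigerio,lambiotte}.

By Sec.~\ref{sec:mixed}, such a state has $b=\mH\in[\theta^*,1]$, so that $\kAH=y$, $\kHA=xk_b$, and $A>0$ at $\theta=b$. Adding the two equations~\eqref{eq:rate} shows that $\rho(1-s)\,\nH$ and $\rA s\,\nA$ are the same measure $w$. On $(0,1)$, the first equation becomes
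\begin{equation}
w'=\Big[\frac{y}{\rA s}-\frac{xk_b(s)}{\rho(1-s)}\Big]w,
\label{eq:flux}
\end{equation}
whose solutions are
\begin{equation}
w\propto s^{(1-x)/\rA}\,\big[(1-s)^Ae^{-\omega s}\big]^x .
\label{eq:w}
\end{equation}
There are no point masses at the ends. Indeed, the equality of fluxes excludes one for $\nH$ at $0$ and one for $\nA$ at $1$. As the function~\eqref{eq:w} vanishes at both ends, the densities solve Eq.~\eqref{eq:rate} on their own at these rates. A mass of non-users at $1$, or of AI users at $0$, would then decay at the positive rate $x\rho A$, or $y$, without being replaced.

Let $m(x,b)$ be the mean of the probability density proportional to $w/(1-s)$. Stationarity requires $m(x,b)=b$. Conversely, if this holds, then $\int k_b\,d\nH=\int d\nH$, and integrating Eq.~\eqref{eq:flux} gives $x\int d\nH=y\int d\nA$. Once normalised, the densities thus have adoption $x$ and reproduce the rates~\eqref{eq:rates}.

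Increasing $x$ or $b$ multiplies Eq.~\eqref{eq:w} by a strictly decreasing function of $s$. Such a function has negative covariance with $s$, so that the continuous function $m$ decreases strictly in both arguments, for $0<x\le1$. In particular, $m(x,\theta^*)>m(1,\theta^*)=\bar s(\theta^*)=\theta^*$ for $x<1$, whereas $m(x,1)<1$. The equation $m(x,b)=b$ therefore has exactly one root in $[\theta^*,1]$, and this root decreases strictly with $x$. By Theorem~\ref{thm:stability}(iii), its limits are $1$ as $x\to0$ and $\theta^*$ as $x\to1$.

\end{document}
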